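\documentclass[onecolumn,prl,amsmath,amssymb]{revtex4}
\newcommand{\ri}{\mathrm i}
\newcommand{\re}{\mathrm e}
\newcommand{\rd}{\mathrm d}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\em #2}\medskip}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}

\title{Exact Fractal Dimension of Eigenvectors of Complex Periodic Auto-Covariance Matrices\\ and Hermitian Gaussian Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many Fourier modes make up a typical eigenvector of the $N\times N$ periodic sample auto-covariance matrix of $M$ observations of complex Gaussian white noise. For almost every fixed ratio $\alpha=N/M\in(0,1)$, a typical eigenvector with eigenvalue $\lambda$ occupies $N^{D+o(1)}$ modes, where $D=2\theta(1-\theta)$ and $\theta=\partial_\alpha[\alpha\int_\lambda^\infty\rho_\alpha]$. The fractal dimension of the eigenvectors is thus fixed by the limiting eigenvalue density $\rho_\alpha$ alone. For Hermitian Toeplitz matrices with independent Gaussian entries and limiting density $\rho_T$, the same formula holds with $\theta=\int_\lambda^\infty\rho_T+\frac12\lambda\rho_T(\lambda)$. In that case we also show that $0<D\le1/2$ almost everywhere in the spectrum, and that $D$ is not constant.
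\end{abstract}

\maketitle

The eigenvectors of a sample auto-covariance matrix are the principal components of a time series, and they are usually read as frequencies. For the true auto-covariance matrix, Szeg\H o's theory supports this reading. We ask what becomes of it when the matrix dimension $N$ is comparable with the sample size $M$. For white Wishart matrices the answer is immediate: the eigenvectors are uniformly distributed, and they occupy a finite fraction of any basis. Time series have no such symmetry.

The eigenvalues are better understood. K\"uhn and Sollich \cite{KS} obtained a scaling relation and an approximate closed form for the spectral density. They first passed to a random Toeplitz matrix whose symbol consists of independent exponential variables, and then treated this matrix as diagonal in the Fourier basis. Limiting spectra of random Toeplitz and auto-covariance matrices were constructed in \cite{BDJ,BBS}. Absolute continuity of the Toeplitz law was proved in \cite{SV1}, and extreme eigenvalues were studied in \cite{SV2,OK}.

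Expectations about the eigenvectors have differed. Sen and Vir\'ag conjectured that those of a real symmetric random Toeplitz matrix occupy $N^{o(1)}$ Fourier modes (Conjecture 2 of \cite{SV2}). The simulations of Bogomolny and Giraud \cite{B,BG} instead show multifractality, with an information dimension near $1/2$. In the Fourier basis the matrix elements decay like the inverse distance, which is the critical decay in Levitov's theory of resonances \cite{Lev}. Fractal dimensions at such critical points have mostly been obtained from simulations, or from expansions at weak or strong coupling \cite{EM}. We know of no published proof of their value for Toeplitz matrices. Here we compute the information dimension throughout the spectrum.

Let $x_m$, $m\in\bZ_M$, be independent standard complex Gaussians. The periodic estimate of their auto-covariance matrix is
\be
R_{k\ell}=\frac1M\sum_{m\in\bZ_M}x_{m+k}\bar x_{m+\ell}
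=\frac1M\sum_{y\in\bZ_M}w_y\,\re^{2\pi\ri y(k-\ell)/M},\qquad 0\le k,\ell<N .
\label{defR}
\ee
The periodogram ordinates $w_y$ are independent exponential variables of unit mean. This is the complex white-noise version of the Toeplitz ensemble of \cite{KS}, and we call it case (a). In case (b), $R$ is the last expression in (\ref{defR}) with independent standard real Gaussians $w_y$.

We take $N=\lfloor\alpha M\rfloor$ and write $\langle\cdot\rangle$ for the average over the weights. Let $\cN_N(\lambda)$ be the number of eigenvalues above $\lambda$. We show below that
\be
\frac{\langle\cN_N(\lambda)\rangle}M\to\cF(\alpha,\lambda)=\alpha\int_\lambda^\infty\rho_\alpha(\lambda')\,\rd\lambda'
\ee
with a bounded density $\rho_\alpha$. By interlacing, $\cF$ is nondecreasing and 1-Lipschitz in $\alpha$. Call $\alpha\in(0,1)$ {\em regular} if it is irrational and the derivative
\be
\theta(\lambda)=\partial_\alpha\cF(\alpha,\lambda)\in[0,1]
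\ee
exists for almost every $\lambda$. By Fubini's theorem, almost every $\alpha$ is regular. Let $\lambda_i$ be the eigenvalues of $R$. Let $p_i(y)$, $y\in\bZ_M$, be the squared modulus of the $M$-point Fourier transform of the $i$-th eigenvector, normalized to unit sum. We can now state our results.

\stat{Theorem}{In cases (a) and (b), for every regular $\alpha$,
\be
\lim_{M\to\infty}\Big\langle\frac1N\sum_{i}\sum_{y}p_i(y)\,\Big|\frac{\ln p_i(y)}{\ln N}+D(\lambda_i)\Big|\Big\rangle=0,
\qquad D(\lambda)=2\theta(\lambda)\big(1-\theta(\lambda)\big).
\label{main}
\ee}

Equivalently, for each $\varepsilon>0$ and with probability tending to one, all but $o(N)$ eigenvectors have the following two properties. Some set of at most $N^{D(\lambda_i)+\varepsilon}$ frequencies carries weight $1-o(1)$, and every set of at most $N^{D(\lambda_i)-\varepsilon}$ frequencies carries weight $o(1)$. In particular the entropy of $p_i$ is $(D(\lambda_i)+o(1))\ln N$.

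\stat{Corollary}{Let $H_{k\ell}=h_{k-\ell}/\sqrt N$ with $h_{-k}=\bar h_k$, where $h_0$ is a standard real Gaussian and $h_1,h_2,\dots$ are standard complex Gaussians, all independent. Let $\rho_T$ be the limiting eigenvalue density of $H$. Then (\ref{main}) holds for $H$ as $N\to\infty$, with $p_i$ formed from the $N$-point Fourier transform and with
\be
\theta(\lambda)=\int_\lambda^\infty\rho_T(\lambda')\,\rd\lambda'+\frac12\lambda\rho_T(\lambda).
\label{thetaT}
\ee
For $\rho_T$-almost every $\lambda$ one has $0<D(\lambda)\le1/2$. Moreover $D(\lambda)\to1/2$ as $\lambda\to0$, while $D<1/2$ almost everywhere in the upper and lower quarters of the spectrum.}

The proof attaches $2\times2$ transfer matrices to $R$, which connect different frequency resolutions. We first show that $D$ is twice their growth exponent. We then show that a small imaginary part of the spectral parameter makes them trivial at coarse resolution, apart from one complex number of argument $\pi\theta$. Finally, an exact averaging formula expresses the exponent at real $\lambda$ through that number. The algebra of the transfer matrices is that of integrable operators \cite{IIKS}. The averaging adapts Lloyd's use of Cauchy variables \cite{Lloyd}; see also \cite{AW}. Throughout, $C$ denotes constants independent of $M$, and tightness refers to $M\to\infty$.

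We begin by passing to the Fourier basis. For complex $\zeta$ put
\be
[\zeta]=\frac M\pi\sin\frac{\pi\zeta}M,\qquad
a_\zeta=\frac1{\sqrt\pi}\Big(\cos\frac{\pi N\zeta}M,\ \sin\frac{\pi N\zeta}M\Big),\qquad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\ee
We call $y\in\bZ_M$ a site. The choice of integer representatives affects only signs, and $|y|$ is the cyclic distance from $0$. The isometry $U_{y\ell}=M^{-1/2}\re^{-2\pi\ri y(\ell-(N-1)/2)/M}$ satisfies $R=U^*WU$ with $W=\mathrm{diag}(w_y)$. The projection $P=UU^*$ has entries
\be
P_{xy}=\frac{a_xJa_y^T}{[x-y]}\quad(x\ne y),\qquad P_{yy}=\frac NM .
\ee
We identify $R$ with $PWP$ on the range of $P$. It has real unit eigenvectors $\psi_i$, and $p_i=\psi_i^2$. The spectrum is almost surely simple, since it is simple for $w_y=\cos(2\pi y/M)$.

Let $\mu_x=\sum_ip_i(x)\delta_{\lambda_i}$. Rank-one spectral averaging \cite{SW} states that, with the other weights fixed,
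\be
\int_{\mathbb R}\mu_x(\rd\lambda)\,\rd w_x=\rd\lambda .
\label{avg}
\ee
Both weight densities are at most one. The mean eigenvalue density is therefore bounded, and so is that of any limit. We also need a simple case of the singular value bounds of \cite{BT}.

\stat{Lemma 1}{Let $A$ be indexed by points $\omega_x$ of the unit circle or of the real line, and let $((\omega_x-\omega_y)A_{xy})$ have rank at most $r$. Let $I$ be an arc, and $I'$ a set whose distance from $I$ is at least the length of $I$. Then the $(rj+1)$-th singular value of $A_{II'}$ is at most $(\pi/6)^j\|A_{II'}\|$.}

\pf Put $\Omega=\mathrm{diag}(\omega_x-\omega_*)$, where $\omega_*$ is the midpoint of $I$. Then $A_{II'}-\Omega_I^jA_{II'}\Omega_{I'}^{-j}$ has rank at most $rj$, and $\|\Omega_I\|\|\Omega_{I'}^{-1}\|\le\pi/6$. \eop

An arc of $L$ sites splits into $O(\ln L)$ arcs that are separated in this sense from its complement. The block of $P$ between the arc and its complement therefore has trace norm $O(\ln L)$. The same holds for the kernel $P'$ on $\bZ$ in which $x-y$ replaces $[x-y]$. On half of $\bZ_M$, the difference $P-P'$ has trace norm $O(1)$, because $M/[x]-M/x$ is a smooth function of $x/M$.

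The $L^1$ distance between the counting functions of two Hermitian matrices is at most the trace norm of their difference. The largest of $L$ weights has mean modulus $O(\ln L)$. Hence the mean counting function of $P'_IWP'_I$, for an interval $I$ of length $L$, is additive in $I$ up to $O(\ln^2L)$ in $L^1$. Doubling $L$ repeatedly, and discounting the $M-N$ trivial zero eigenvalues, shows that $\cF$ exists and that
\be
\int\big|\langle\cN_N(\lambda)\rangle-M\cF(N/M,\lambda)\big|\,\rd\lambda\le C\ln^2M
\label{fs}
\ee
uniformly in $N$.

We next introduce the transfer matrices. Put $c(z)=z$ in case (a) and $c(z)=1$ in case (b). For a set $B$ of sites define
\be
t_y=\frac{z-w_y}{c(z)}-1,\qquad G_B=(P_B+t^{-1})^{-1},\qquad
T_B(\zeta,\zeta')=1+[\zeta-\zeta']\,Jf_\zeta^TG_Bf_{\zeta'} .
\label{defT}
\ee
Here $t=\mathrm{diag}(t_y)$, $P_B$ is the principal submatrix on $B$, and $f_\zeta$ is the matrix with rows $a_y/[\zeta-y]$, $y\in B$. The matrix $T_B$ is $M$-periodic in each argument and regular at $\pm\ri\infty$. For $B=\bZ_M$ we omit the subscript, and we put
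\be
g=(1+Pt)^{-1}P=P-PGP=c(z)(z-R)^{-1}P,\qquad v_y(\zeta)=[\zeta-y]\big((1+Pt)^{-1}f_\zeta\big)_y .
\ee

\stat{Lemma 2}{One has $\det T_B=1$ and $T_B(\zeta,\zeta')T_B(\zeta',\zeta'')=T_B(\zeta,\zeta'')$. The product $T_{B'}(\zeta_0,\zeta)T_B(\zeta,\zeta_1)$ has no pole at $\zeta\in B\cap B'$. Moreover
\be
v_y(\zeta')=v_y(\zeta)T(\zeta,\zeta'),\qquad [x-y]\,g_{xy}=v_x(\zeta)Jv_y(\zeta)^T .
\label{vJv}
\ee}

\pf Use the coordinate $p=\frac M\pi\tan\frac{\pi(\zeta-x_0)}M$, with a real centre $x_0$ whose antipode is not in $B$, and divide $a_y$ by $\cos\frac{\pi(y-x_0)}M$. All formulae then hold with plain differences in place of $[\,\cdot\,]$. Let $X$ be the diagonal matrix of the positions of the sites, $a$ the matrix with rows $a_y$, and $\Gamma=G_Ba$. From $XP_B-P_BX=aJa^T$ we get $XG_B-G_BX=-\Gamma J\Gamma^T$. Hence
\be
G_Bf_p=(p-X)^{-1}\Gamma\,\Phi_B(p),\qquad\Phi_B(p)=1+J\Gamma^T(p-X)^{-1}a=T_B(\infty,p).
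\label{Phi}
\ee
The adjugate of $\Phi_B$ is $1-Ja^T(p-X)^{-1}\Gamma$. Partial fractions now give
$$(p-p')Jf_p^TG_Bf_{p'}=\mathrm{adj}\,\Phi_B(p)\,\Phi_B(p')-\det\Phi_B(p').$$
The limit $p\to\infty$ yields $\det\Phi_B=1$, and so $T_B(p,p')=\Phi_B(p)^{-1}\Phi_B(p')$. Equation (\ref{vJv}) follows because $G=t(1+Pt)^{-1}=t-tgt$.

At a site $y\in B$, the residue of $\Phi_B$ is $J\Gamma_y^Ta_y$. The vector $\Phi_BJa_y^T$ is regular there, with value $(P_{yy}+t_y^{-1})J\Gamma_y^T$. These two facts say that $\Phi_B\Phi_{\{y\}}^{-1}$ is regular at $y$, which proves the statement about poles. \eop

Shifting the weights by one site shifts the arguments of $T_B$ by one. It also conjugates $T_B$ by the rotation $O$ through the angle $\pi N/M$, whose eigenvectors are $e_\pm=(1,\pm\ri)^T/\sqrt2$.

All our estimates are averaged over the spectral parameter. Fix a set $\cE\subset\{\rho_\alpha>0\}$ of positive measure, bounded and bounded away from zero. Let $z=\lambda+\ri\eta$, with $\lambda$ uniform on $\cE$ and with $\eta\in[0,1]$ allowed to depend on $M$. The symbols $\bP$ and $\bE$ refer to $\lambda$ and the weights together.

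In the upper half-plane $\im t_y>0$. Thus $f^*G_Bf$ is a Herglotz function of $z$, and its modulus is at most $\sum_y|f_y|^2|t_y|^2/\im t_y$. Kolmogorov's weak-type inequality \cite{Gar} and polarization give, for deterministic vectors $f,f'$,
\be
\bP\big(|f^*G_Bf'|>r\|f\|\|f'\|\big)\le C/r .
\label{weak}
\ee
Let $1\le s\le M$ and $A\ge2$. Suppose that $\zeta$ and $\zeta'$ are within $As$ of each other, within $M$ of the real axis, and at distance at least $s/A$ from $B$. Then $\|f_\zeta\|^2\le CA^2/s$, and so
\be
\bE\ln^2\|T_B(\zeta,\zeta')\|\le C\ln^2A .
\label{apriori}
\ee
The same bound holds with $\zeta=\pm\ri\infty$ if $s\ge M/2$. It also holds with any real $\zeta$ at distance at least $M/4$ from $B$ if $|B|\le As$.

We need three lower bounds as well. For deterministic $h$ with $\|h\|\to1$,
\be
1/g_{00},\qquad1/g_{01},\qquad1/(\pm1+h^*Gh)\qquad\text{are tight.}
\label{lower}
\ee
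Each denominator $F(z)$ is a linear combination of Herglotz functions with tight values at $\ri$. Hence $\ln|F|$ is dominated by its Poisson integral, and the Poisson integral of $\ln^+|F|$ is tight. It suffices to find a tight $L\ge2$ for which $1/F(\ri L)$ is tight. For $g_{0y}$, use $zg_{0y}/c=P_{0y}+O(\|RP\delta_0\|/L)$ at $z=\ri L$, and note that $P_{00}$ and $P_{01}$ stay away from zero. For the last denominator, in case (a) use $|h^*G(\ri L)h|\le\sum_yw_y|h_y|^2/L$. In case (b) use
$$\im h^*G(2\ri)h=2\|(1+Pt)^{-1}h\|^2\ge2\|h\|^4/\|(1+t^*P)h\|^2 .$$

We now show that the growth of $T$ across scales is additive and self-averaging. Put
$$\ell(\zeta)=e_+^TT(\ri\infty,\zeta),\qquad u=\ln\|\ell\|,\qquad u_k=u(\ri2^k),\qquad L_{jk}=\ln\|T(\ri2^j,\ri2^k)\|,\qquad\Lambda_k=\langle L_{0k}\rangle,$$
for $0\le j\le k\le n=\lfloor\log_2M\rfloor$. The function $u$ is subharmonic off the real axis, and its law is invariant under integer translations. It obeys $|u(\zeta)-u(\zeta')|\le\ln\|T(\zeta,\zeta')\|$. For a shell $B=\{y:s\le|y-x_0|<Ks\}$ with $s\ge1$, $K\ge4$ and $Ks\le M/8$, write $F_{s,K}=T_B(x_0+M/2,x_0)$. This matrix depends only on the weights in the shell.

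\stat{Lemma 3}{Uniformly in the parameters,
\begin{align}
&\bE\max_{j\le j'\le k'\le k}|L_{j'k'}-(u_{j'}-u_{k'})|\le C\sqrt{k-j},\label{add}\\
&\bE\,\big|\ln\|T(x_0+\ri Ks,x_0+\ri s)\|-\ln\|F_{s,K}\|\big|\le C,\label{loc}\\
&\bE|L_{0k}-\Lambda_k|+\bE\big|\max_{j\le k}L_{0j}-\Lambda_k\big|\le Cn^{3/4}.\label{lln}
\end{align}}

\pf Start from a uniform point $\xi_k\in[0,M)$ and set $\xi_{r-1}=\xi_r+2^{r-1}\gamma_r$, with independent standard Cauchy variables $\gamma_r$. Given $\lambda$ and the weights, $u(\xi_r+\ri2^r)$ is a submartingale as $r$ decreases from $k$ to $j$. Its increments have bounded second moments, by (\ref{apriori}). By Doob's decomposition and maximal inequality, its largest decrease has mean at most $C\sqrt{k-j}$.

Translate the site nearest to $\xi_j$ to the origin. By (\ref{apriori}), the differences $u(\xi_r+\ri2^r)-u_r$ then have bounded second moments. Thus $\Delta=\max_{j\le r\le r'\le k}(u_{r'}-u_r)$ has mean at most $C\sqrt{k-j}$. In unitary frames adapted to $\ell$, the matrix $T(\ri2^r,\ri2^{r-1})$ is triangular, with diagonal entries $\re^{\pm(u_{r-1}-u_r)}$. Multiplying these matrices gives
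$$0\le L_{j'k'}-(u_{j'}-u_{k'})\le2\Delta+\max_{j<r\le k}L_{r-1,r}+\ln(k-j+2),$$
and (\ref{add}) follows.

For (\ref{loc}), measure $\zeta$ from $x_0$ and let $B'=\{|y|<Ks\}$. By Lemma 2, $E(\zeta)=T(\ri Ks,\zeta)T_{B'}(\zeta,M/2)$ is analytic for $|\zeta|<Ks$. Likewise $E'(\zeta)=T_{B'}(\ri s,\zeta)T_B(\zeta,0)$ is analytic on the compactified cylinder outside $|\zeta|\le s$. By (\ref{apriori}), the means of $\ln\|E\|$ over $|\zeta|=Ks/2$ and of $\ln\|E'\|$ over $|\zeta|=2s$ have bounded expectation. By subharmonicity, so have $\ln\|E(\ri s)\|$ and $\ln\|E'(M/2)\|$. Now use $T(\ri Ks,\ri s)=E(\ri s)F_{s,K}E'(M/2)^{-1}$, in which all determinants equal one.

For (\ref{lln}), cut the scales into blocks of length $\lceil\sqrt n\rceil$. By (\ref{add}) and (\ref{loc}), $L_{0k}$ equals a sum of $O(\sqrt n)$ terms $\ln\|F_{s,K}\|$, up to an error of mean $O(n^{3/4})$. Given $\lambda$, these terms are independent, and their second moments have average $O(n)$. This bounds the first term of (\ref{lln}). The second follows from (\ref{add}) and $L_{jk}\ge0$. \eop

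The next lemma relates this growth to a column of the resolvent. Put
$$\psi=g\delta_0/g_{00},\qquad\chi=v_0(\ri\infty)/g_{00}.$$
Changing $w_0$ multiplies row $0$ of $(1+Pt)^{-1}$ by a scalar, so neither $\psi$ nor $\chi$ depends on $w_0$. Note also that
\be
v_x(\ri\infty)=\re^{\ri\pi x/M}\big((1-gt)b\big)_x,\qquad b_y=\re^{-\ri\pi y/M}a_y .
\label{vinf}
\ee

\stat{Lemma 4}{For any $k=k(M)\le n$ and any $\varepsilon>0$, with $\bP$-probability tending to one,
\be
\sum_{|y|\le2^k}|\psi_y|^2\le\re^{2\Lambda_k+\varepsilon n},\qquad\|\chi\|^2\ge\re^{2\Lambda_n-\varepsilon n}.
\label{col}
\ee}

\pf Let $f$ be the real or imaginary part of a column of $f_{\ri2^j}$. Put $\phi=(1+Pt)^{-1}f$ and $F=2^jf^TGf$. As a function of $w_y$, $F$ is a M\"obius map with $|F'|=2^j|\phi_y|^2/|c|$. Its image lies on a circle, so $\int|F'|(1+|F|^2)^{-1}\rd w_y\le\pi$. Hence $\sum_{|y|\le2^j}|\phi_y|^2/(1+|F|^2)$ has bounded mean. Together with (\ref{weak}), this shows that all the sums $\sum_{|y|\le2^j}|\phi_y|^2$, $j\le n$, are at most $Cn^6$ with high probability. Equation (\ref{vJv}) at $\zeta=\ri2^j$ then gives
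$$\sum_{2^{j-1}<|y|\le2^j}|g_{0y}|^2\le Cn^6\|v_0(\ri)\|^2\re^{2L_{0j}} .$$
The row $v_0(\ri)$ is tight by (\ref{weak}), since $(1+Pt)^{-1}=1-PG$. The first bound now follows from (\ref{lower}) and (\ref{lln}).

Let $V(\zeta)$ have rows $v_0(\zeta)$ and $v_1(\zeta)$. Then $V(\ri)$ is tight and $|\det V|=[1]\,|g_{01}|$, so $V(\ri)^{-1}$ is tight. Since $T(\ri,\ri\infty)=V(\ri)^{-1}V(\ri\infty)$, it remains to show that $\|v_1(\ri\infty)\|/\|v_0(\ri\infty)\|$ is tight. Put $\phi=(1+Pt)^{-1}b$. By the rank-one formula, $\phi_0/g_{01}$ is an affine function of $t_1$, with slope $\beta=g_{11}\phi_0/g_{01}-\phi_1$. The density of $w_1$ is bounded, so $\|\phi_0/g_{01}\|\ge\delta\|\beta\|$ except with probability $C\delta$. On that event $\|\phi_1\|\le(\delta^{-1}+|g_{11}|)\|\phi_0\|/|g_{01}|$, as required. \eop

This reduces the Theorem to the claim that, for $\eta=0$,
\be
\Lambda_n(\lambda)/\ln M\to\theta(\lambda)(1-\theta(\lambda))\quad\text{in measure on }\cE .
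\label{goal}
\ee
To see this, choose $i$ uniformly and then $x$ with probability $p_i(x)$, and translate $x$ to the origin. By (\ref{avg}), the law of $(\lambda_i,(w_y)_{y\ne0})$, restricted to $\lambda_i\in\cE$, is at most $C$ times the corresponding law under $\bP$. So (\ref{col}) holds with high probability at $\lambda=\lambda_i$. At this point $\psi=\psi_i/\psi_i(0)$ and, by (\ref{vinf}), $\chi=-\psi_i^Ttb/\psi_i(0)$.

The first bound in (\ref{col}) gives $p_i(0)\ge\re^{-2\Lambda_n-\varepsilon n}$. By Bessel's inequality, $p_i(0)\|\chi\|^2\le C(\|\psi_i^Tb\|^2+\|\psi_i^TWb\|^2)$ has bounded mean. The second bound therefore gives $p_i(0)\le\re^{-2\Lambda_n+2\varepsilon n}$ with high probability. The mean eigenvalue densities are bounded and converge weakly, so $\cE$ can be chosen to contain nearly all of their mass. Finally, values $p_i(y)<M^{-2}$ contribute $o(1)$ to (\ref{main}). Thus (\ref{goal}) implies (\ref{main}).

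To prove (\ref{goal}) we first leave the real axis. Fix exponents
$$0<\kappa<\kappa_1<\kappa_2<\min(1,2\kappa),$$
and take $\eta=M^{-\kappa}$. The two bounds (\ref{col}) then force the growth to stop beyond the scale $1/\eta$.

\stat{Lemma 5}{If $k\le n$ and $2^k\eta\to\infty$, then $\bE(u_k-u_n)\le o(n)$.}

\pf Weight $\bP$ by
$$\varpi=\frac{\eta\|g\delta_0\|^2}{|c|^2}=\int\frac{\eta\,\mu_0(\rd\lambda')}{(\lambda-\lambda')^2+\eta^2}.$$
By (\ref{avg}), its average over $w_0$ is at most $\pi$. So the event on which (\ref{col}) fails has weighted measure $o(1)$. Lemma 1 applies to $g$, by (\ref{vJv}), and $\|g\|\le C/\eta$. Applying it to arcs of length about $2^{k-1}$ gives
$$\bE\Big[\varpi\sum_{|y|>2^k}|\psi_y|^2/\|\psi\|^2\Big]\le\frac C{2^k\eta}\to0 .$$
Next, $\eta\int\|(z-R)^{-1}Pf\|^2\rd\lambda\le\pi\|f\|^2$ for any $f$. Together with (\ref{vinf}) and an average over the site, this gives $\bE[\varpi\|\chi\|^2/\|\psi\|^2]\le C$.

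Outside a set of weighted measure $o(1)$ we thus have $\|\chi\|^2\le n\sum_{|y|\le2^k}|\psi_y|^2$, and hence $\Lambda_n\le\Lambda_k+2\varepsilon n$. This last inequality involves only $\lambda$. By (\ref{fs}), $\langle\varpi\rangle\to\pi\alpha\rho_\alpha$ in $L^1$, and $\rho_\alpha>0$ on $\cE$. The inequality therefore fails only on a set of $\lambda$ of vanishing measure. Since $\Lambda_n/n$ is bounded in $L^2$, the lemma follows from (\ref{add}). \eop

We now take a scaling limit. Choose $x_0$ uniformly in $[0,M)$ and $\ln s$ uniformly in $[\kappa_1\ln M,\kappa_2\ln M]$, and include these choices in $\bP$. Use the coordinate $p/s$ centred at $x_0$, and call it $\zeta$ again. On bounded sets it is asymptotic to the linear rescaling by $s$. For an interval $I$ with integer endpoints, let $\Phi_I$ be the matrix (\ref{Phi}) of the sites in $I$. Let $\Phi_I^{(k)}$ be that of the same set shifted by $k$ sites.

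By (\ref{apriori}) and subharmonicity, these functions are tight for locally uniform convergence off $\bar I$. The same holds for $T$ and $\ell/\|\ell(\ri)\|$ off the real axis. We pass to any subsequential limit in law, jointly with $\lambda$, and keep the notation. The limit has four properties.

(i) The joint law of $T$ and of the direction of $\ell$ is invariant under $\zeta\mapsto r\zeta+x$, for $r>0$ and real $x$. This follows from the choice of $x_0$ and $s$. Also $\bE\ln\|T(-\ri,\ri)\|<\infty$.

(ii) The product $T(\ri,\zeta)\Phi_I(\zeta)^{-1}$ continues analytically across the interior of $I$, and likewise with $\Phi_I^{(k)}$. Indeed it is analytic there before the limit, and it is tight by the argument used for (\ref{loc}).

(iii) For $\im\zeta>0$, the matrix $Z(\zeta)=\ri J^{-1}T(\bar\zeta,\zeta)$ has nonnegative imaginary part, and $e_\pm^*Z(\ri)e_\pm\ne0$ almost surely. Indeed, by (\ref{defT}), $Z$ is the limit of $\ri J^{-1}$ plus a positive multiple of $f_\zeta^*Gf_\zeta$. Its two diagonal entries have the form $\mp1+h^*Gh$ covered by (\ref{lower}).

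(iv) The direction of $\ell$ is constant in each half-plane. To see this, let $\bar u(r)$ be the mean of $u$ over the line at height $r$, before rescaling. It is convex and decreasing. Take $2^k\asymp M^{(\kappa+\kappa_1)/2}$. The expected integral of the Laplacian of $u$ over a rescaled compact subset of the upper half-plane is at most
$$\frac Cn\,\bE\int_{2^{k+1}}^\infty r\bar u''(r)\,\rd r\le\frac{2C}n\,\bE\big[\bar u(2^k)-\bar u(\infty)\big].$$
This tends to zero by Lemma 5. The lower half-plane is the same, since $\bE|u(\bar\zeta)-u(\zeta)|\le C$. So $\ln\|\ell\|$ is harmonic in the limit. For an analytic vector function this means that the direction is constant.

\stat{Lemma 6}{Almost surely there is $\sigma\ne0$ with $\im\sigma\ge0$ such that, for $\zeta,\zeta'$ in the upper half-plane,
$$T(\zeta,\zeta')=T(\bar\zeta,\bar\zeta')=1,\qquad T(\bar\zeta,\zeta')e_\pm=\sigma^{\mp1}e_\pm .$$}

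\pf We first note that a random harmonic function $h$ with the invariance (i) and with $\bE|h(\ri)|<\infty$ is constant. In the disc model, the circle means of $|h|$ increase with the radius and have constant expectation, so they are almost surely bounded. By Fatou's theorem, $h$ has nontangential limits almost everywhere. By translation invariance it has one at $0$ almost surely. Then $h(r\zeta)-h(r\ri)\to0$ as $r\to0$, while the law of this difference does not depend on $r$.

By (iv), $\ell(\zeta)=\varphi(\zeta)d_\pm$ in the two half-planes, with a scalar function $\varphi$ that has no zeros. Choose unit vectors with $d_+\xi_1=0$ and $d_-\bar\xi_2=0$. Let $\Phi(\zeta)=AT(\ri,\zeta)$, where $\det A=1$ and the first row of $A$ is $\ell(\ri)$. The first row of $\Phi$ is then $\ell$, and
$$Z_{jk}:=\xi_j^*Z\xi_k=\ri\det\big(\Phi(\bar\zeta)\bar\xi_j,\ \Phi(\zeta)\xi_k\big).$$
In particular $Z_{21}=0$.

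Suppose that $\xi_1$ and $\xi_2$ are linearly independent. We may condition on the invariant event $|\det(\xi_1,\xi_2)|>\varepsilon$. Because $\det\Phi=1$, the entries $Z_{11}$ and $Z_{22}$ are constant multiples of $\varphi(\bar\zeta)/\varphi(\zeta)$ and of its reciprocal. Their product is $-|\det(\xi_1,\xi_2)|^2$. Hence $\ln Z_{11}$ is harmonic. Its real part is integrable by (i), and its imaginary part lies in $[0,\pi]$ by (iii). It is therefore constant, and this forces $\varphi$ to be constant in each half-plane. Now $Z_{12}$ is harmonic, and (iii) gives $|Z_{12}|^2\le4\,\im Z_{11}\,\im Z_{22}$. So $Z_{12}$ is constant too. Thus $T(\bar\zeta,\zeta)$ is constant. By analyticity so is $T(\bar\zeta,\zeta')$, and $T=1$ within each half-plane.

Suppose next that $\xi_1$ and $\xi_2$ are parallel. Then $\xi_1^*Z\xi_1=0$, so by (iii) $\xi_1$ is not parallel to $e_\pm$. Put $I_j=(j,j+1)$. Let $\cS_j$ be the set of directions $\xi$ for which the direction of $T(\ri,\zeta)\xi$ continues meromorphically from above across $I_j$. Every $\cS_j$ contains $\xi_1$. By (ii), $\cS_j$ can equally be defined from $\Phi_{I_j}$ or from $\Phi_{I_j}^{(k)}$.

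For $|j-j'|\ge2$ the corresponding weights are independent. Shifting only the first interval shows that $(\cS_j,\cS_{j'})$ and $(O^k\cS_j,\cS_{j'})$ have the same law for all $k$. Since $\alpha$ is irrational, every direction other than $e_\pm$ has an infinite orbit under $O$. If both sets are finite, then $O^k\cS_j$ and $\cS_{j'}$ share such a direction for only finitely many $k$. The event that both are finite and share such a direction therefore has probability zero.

It follows that $\cS_j$ is infinite for all but at most two $j$. A M\"obius map is determined by the images of three points, so $T(\ri,\zeta)$ has boundary values from above almost everywhere on the remaining $I_j$. The same argument applies from below. As for $h$, invariance now gives $T=1$ within each half-plane.

In either case put $\Sigma=T(-\ri,\ri)$. By (ii),
\be
\Phi_I(x+\ri0)=\Phi_I(x-\ri0)\Sigma\qquad(x\in I),
\label{jump}
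\ee
and the same holds for $\Phi_I^{(1)}$. Shifting only $I_0$ and keeping $I_2$ fixed shows that $(\Sigma,\Sigma)$ and $(O\Sigma O^{-1},\Sigma)$ have the same law. So $\Sigma$ commutes with $O$, and it is diagonal in the basis $e_\pm$. The sign of $\im\sigma$ follows from (iii). \eop

The number $\sigma$ is a constant effective value of the symbol $1+t_y$. We find its argument by counting how many eigenvalues cross $\lambda$ as $N$ changes.

\stat{Lemma 7}{Almost surely $\arg\sigma=\pi\theta(\lambda)$.}

\pf Put $m=\lfloor M/s\rfloor$ and regard $S=(z-R)/c$ as an $N\times N$ Toeplitz matrix. Let $Y$ be the leading $m\times m$ block of $S^{-1}$, written in the basis
$$q_j=m^{-1/2}\big(\re^{2\pi\ri r(x_0/M+j/m)}\big)_{0\le r<m},\qquad j\in\bZ_m .$$
The imaginary part of $Y$ is negative definite. For an arc $I\subset\bZ_m$, let $-\pi\vartheta(I)$ be the sum of the arguments of the eigenvalues of $Y_I$, each taken in $(-\pi,0)$.

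We first evaluate $\vartheta$ on short arcs. In the original coordinate, the vectors $P_\zeta=(P_{\zeta y})_y$ satisfy
$$P_\zeta^TgP_{\zeta'}=a_\zeta T(\zeta,\zeta')Ja_{\zeta'}^T/[\zeta-\zeta'],$$
by (\ref{defT}). For large $\im\zeta$, the vector $a_\zeta^T$ is asymptotically parallel to $e_+$. By Lemma 6, the rescaled ratio $P_\zeta^*gP_{\zeta'}/P_\zeta^*P_{\zeta'}$ therefore tends to $1/\sigma$ for $\zeta,\zeta'$ in the upper half-plane.

In the variable $\tau=rs/M$, and after removing the common modulation by $x_0$, the vector $U^*P_\zeta$ becomes a multiple of $\re^{2\pi\ri\tau\zeta}$. The vector $q_j$ becomes $\re^{2\pi\ri j\tau}1_{[0,1]}$. The former functions span a dense subspace of $L^2(0,\infty)$, and (\ref{weak}) controls the error of approximation. So $Y_I\to\sigma^{-1}1$ for each fixed arc $I$, and $\vartheta(I)/|I|\to\pi^{-1}\arg\sigma$.

Next we show that for adjacent arcs of total length $L$,
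\be
\bE|\vartheta(I\cup I')-\vartheta(I)-\vartheta(I')|\le C\ln^2L .
\label{near}
\ee
The entries of $Y_I$ have tails $C/r$. By the Schur complement formula the same holds for those of $Y_I^{-1}$: apart from the factor $1/c$, each is an affine function of $z$ plus the Cauchy transform of a measure of mass at most $\|Rq_j\|\|Rq_{j'}\|$. So the three blocks in (\ref{near}) and their inverses have norm at most $L^4$, except with probability $C/L$. Subtracting $\ri L^{-6}$ from $Y$ then changes each $\vartheta$ by $O(1)$.

The matrix $S^{-1}$ commutes with the shift up to rank two, so Lemma 1 applies to $Y$ with bounded rank. The two off-diagonal blocks are therefore within $L^{-8}$ of matrices of rank $O(\ln^2L)$. Compress to a subspace of codimension $O(\ln^2L)$ on which these low-rank parts vanish. By Schur complements, this changes $\vartheta$ by at most the codimension. Removing what is left of the off-diagonal blocks changes $\vartheta$ by $O(L\cdot L^{-8}\cdot L^6)$. This proves (\ref{near}).

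Now halve $\bZ_m$ repeatedly, down to arcs of a large fixed length. Since $x_0$ is uniform, arcs of equal length have equal mean. The errors (\ref{near}) per unit length are summable over the levels. Hence $\vartheta(\{0\})$ and $\vartheta(\bZ_m)/m$ have asymptotically the same conditional mean given $(\lambda,s)$.

By Jacobi's identity, $\det Y$ is the ratio of the Toeplitz determinants of sizes $N-m$ and $N$. Thus $\vartheta(\bZ_m)$ is the Poisson integral at $z$ of $\cN_N-\cN_{N-m}$, restricted to the positive axis in case (a). By (\ref{fs}) and the regularity of $\alpha$, the bounded function $\langle\cN_N-\cN_{N-m}\rangle/m$ tends to $\theta$ locally in $L^1$. So the conditional mean of $\vartheta(\{0\})$ tends to $\theta(\lambda)$. This remains true given $x_0$ as well, because rounding $x_0$ to a site changes $\vartheta(\{0\})$ by $o(1)$ in probability.

Finally, by (\ref{jump}), $\arg\sigma$ is a measurable function of $\Phi_{I_0}$ alone, and also of $\Phi_{I_2}$ alone. Approximate these two functions by bounded continuous ones. Then $\vartheta(\{0\})$ is arbitrarily close in $L^2$ to each of two variables that are independent given $(\lambda,s,x_0)$. Its conditional variance therefore tends to zero. \eop

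When $\theta<1$, these two lemmas determine $\Phi_I$:
\be
\Phi_I(\zeta)e_\pm=\exp\Big(\mp\frac{\ln\sigma}{2\pi\ri}\int_I\frac{\rd x}{x-\zeta}\Big)e_\pm,\qquad\im\ln\sigma=\pi\theta .
\label{clean}
\ee
Indeed, the right side has the jump (\ref{jump}). Multiplying $\Phi_I$ by its inverse gives a matrix that equals $1$ at infinity and is analytic except at the endpoints of $I$. By (\ref{weak}), $\|\Phi_I(\zeta)\|\,\mathrm{dist}(\zeta,I)^{1/2}$ has tails $C/r$ near $I$. So the mean log-norm of the product, on a circle of radius $\varepsilon$ about an endpoint, is at most $\frac12(1+\theta)\ln(1/\varepsilon)$ plus a tight term. A pole or an essential singularity would require at least $\ln(1/\varepsilon)-O(1)$. The product is therefore constant.

We can now return to real $\lambda$. Fix an integer $K\ge4$ and split the shell of $F_{s,K}$ into its left and right halves $B_\mp$. Give the two halves separate spectral parameters $z_\mp$. Write $F(z_-,z_+)$ for the resulting matrix, and put
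$$\mathcal D(z_-,z_+)=\det(P_B+t^{-1}).$$
The determinant $\mathcal D$ has no zeros when $z_-$ and $z_+$ lie in the same half-plane. The decisive observation is that the entries of $\mathcal DF$ have no zeros when they lie in opposite half-planes.

\stat{Lemma 8}{Let $\gamma_\pm$ be independent standard Cauchy variables and $\lambda_\pm=\lambda+\eta\gamma_\pm$. For fixed weights, and with an error bounded by an absolute constant,
\be
\bE_\gamma\ln\|F(\lambda_-,\lambda_+)\|=\ln\|F(\bar z,z)\|+\ln\Big|\frac{\mathcal D(\bar z,z)}{\mathcal D(z,z)}\Big|+O(1).
\label{flip}
\ee}

\pf By (\ref{Phi}), $F=1-Ja^TG_BX^{-1}a$. Let $\xi$ be a real row and $\xi'$ a real column with $\xi\xi'\ne0$. The matrix determinant lemma gives
$$\det X\cdot\mathcal D\cdot\xi F\xi'=\xi\xi'\,\det(Q+Xt^{-1}),\qquad Q=XP_B-\frac{a\xi'\xi Ja^T}{\xi\xi'} .$$
Every $2\times2$ matrix $A$ satisfies $AJ-(AJ)^T=(\mathrm{tr}A)J$. Together with $XP_B-P_BX=aJa^T$, this shows that $Q$ is real symmetric. The entries of $X$ are negative on $B_-$ and positive on $B_+$. So $Xt^{-1}$ has a definite imaginary part when $\im z_-<0<\im z_+$, and the determinant cannot vanish there.

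For a rational function without zeros or poles in an open half-plane, the logarithm of the modulus equals its Poisson integral. Apply this in each variable, to $\mathcal D\,\xi F\xi'$ at $(\bar z,z)$ and to $\mathcal D$ at $(z,z)$. This gives (\ref{flip}) without error, with $|\xi F\xi'|$ in place of $\|F\|$. Averaging over unit vectors $\xi,\xi'$ turns $\ln|\xi F\xi'|$ into $\ln\|F\|+O(1)$. \eop

We evaluate the limit of (\ref{flip}) on the set $\{\theta<1\}$. Write $\Phi_\pm$ for the matrices (\ref{Phi}) of the two halves. They converge to (\ref{clean}) with $I=\pm(1,K)$, and replacing $z$ by $\bar z$ replaces $\ln\sigma$ by its complex conjugate. The convergence is uniform near the circle $\ri\mathbb R\cup\{\infty\}$.

On this circle put $\Psi=\Phi_-\Phi_+^{-1}$. By Lemma 2, $\Psi=(\Phi_B\Phi_-^{-1})^{-1}(\Phi_B\Phi_+^{-1})$ is a canonical Wiener--Hopf factorization. Normalized canonical factors depend continuously on the symbol in the Wiener algebra \cite{BS}. The limits of $\Phi_\pm$ commute, so the limiting symbol has the canonical factorization $\Phi_+^{-1}\Phi_-$. Hence $\Phi_B\to\Phi_-\Phi_+$ on the circle, and evaluation at $\zeta=0$ gives
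\be
\|F(\bar z,z)\|\to K^\theta .
\label{linear}
\ee

For the determinants, divide $\mathcal D$ by the determinants of the two halves. Their moduli are unchanged by $z\to\bar z$, so they cancel in (\ref{flip}). What remains is
$$\mathcal D_0=\det(1-G_{B_-}P_{B_-B_+}G_{B_+}P_{B_+B_-}).$$
For $x<0<y$, insert
$$\frac1{x-y}=\frac1{2\pi\ri}\int_{\ri\mathbb R}\frac{\rd\zeta}{(\zeta-x)(\zeta-y)} .$$
Let $\Pi$ be the projection of $L^2(\ri\mathbb R)$ onto functions analytic in the left half-plane, and let $\Pi'=1-\Pi$. Cyclicity and (\ref{defT}) give $\mathcal D_0=\det(1+\mathcal K_-\mathcal K_+)$, with $\mathcal K_\pm=\Pi-\Phi_\pm^{-1}\Pi\Phi_\pm$. Analyticity gives $\mathcal K_+=-\Phi_+^{-1}\Pi\Phi_+\Pi'$ and $\mathcal K_-=\Phi_-^{-1}\Pi'\Phi_-\Pi$. Therefore
$$\mathcal D_0=\det(1-\Pi'\Psi\,\Pi\,\Psi^{-1}\Pi').$$

This expression is continuous in the analytic symbol $\Psi$, and in the limit it splits into two scalar determinants. For a smooth scalar symbol $\re^h$ it equals $\exp\mathrm{tr}(\Pi'h\Pi h\Pi')$, which is Widom's form of the strong Szeg\H o theorem \cite{Wid}. The rank-one operator $\Pi'(x-\zeta)^{-1}\Pi(y-\zeta)^{-1}\Pi'$ has trace $-(x-y)^{-2}$. With $\sigma_\pm$ denoting the values of $\sigma$ for the two halves, we obtain
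$$\mathcal D_0\to\exp\Big(-\frac{\ln\sigma_-\ln\sigma_+}{2\pi^2}\ln\frac{(K+1)^2}{4K}\Big).$$
Since $|\ln\sigma|^2-\mathrm{Re}\,(\ln\sigma)^2=2\pi^2\theta^2$, it follows that
\be
\ln\Big|\frac{\mathcal D(\bar z,z)}{\mathcal D(z,z)}\Big|\to-\theta^2\ln\frac{(K+1)^2}{4K}.
\label{quad}
\ee
Thus the right side of (\ref{flip}) is asymptotically $\theta(1-\theta)\ln K+O(1)$.

The shifts $\eta\gamma_\pm$ can be removed at no cost. The matrix $F$ depends only on the variables $w_y/\lambda_\pm$ in case (a), and on $w_y-\lambda_\pm$ in case (b). For bounded $\gamma_\pm$, the shifts change the joint law of these variables by at most $C\eta\sqrt{Ks}$ in total variation. This tends to zero because $\kappa_2<2\kappa$. The bound (\ref{weak}) remains valid with the shifts, with an extra factor $1+\gamma_-^2+\gamma_+^2$. So $\ln\|F\|$ is bounded in $L^2$ for fixed $K$, with or without them. The subsequence was arbitrary, and we conclude that at real $\lambda$
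\be
\limsup_{M\to\infty}\bE\,\big|\langle\ln\|F_{s,K}\|\rangle-\theta(1-\theta)\ln K\big|\le C
\label{shell}
\ee
on the set $\{\theta<1\}$, with $C$ independent of $K$.

On the set $\{\theta=1\}$ the number $\sigma$ is real. So $\im Z=0$, and the imaginary part of the rescaled form $f_\zeta^*G(z)f_\zeta$ tends to zero. A real rational Herglotz function maps the Cauchy law with parameter $z$ to the Cauchy law whose parameter is its value at $z$. By polarization, $T$ at the real point $\lambda+\eta\gamma$ therefore has the same limit as at $z$. In particular $T(\ri K,\ri)\to1$ there. The law of $\lambda+\eta\gamma$ tends to that of $\lambda$ in total variation, so (\ref{loc}) gives (\ref{shell}) on this set as well.

It remains to sum over the scales, now with $\eta=0$. By (\ref{add}) and (\ref{loc}), $\langle\ln\|F_{s,K}\|\rangle$ differs from $\langle\bar u(s)-\bar u(Ks)\rangle$ by $O(\sqrt{\ln K})$ in mean. The average of the latter over $\ln s$ telescopes. Hence
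$$\limsup_{M\to\infty}\bE\,\Big|\frac{\langle\bar u(M^{\kappa_1})-\bar u(M^{\kappa_2})\rangle}{(\kappa_2-\kappa_1)\ln M}-\theta(1-\theta)\Big|\le\frac C{\sqrt{\ln K}} ,$$
and we may let $K\to\infty$. Finitely many admissible ranges $[\kappa_1,\kappa_2]$ partition $[\delta,1-\delta]$. By (\ref{apriori}), the remaining scales contribute $O(\delta\ln M)$. Together with (\ref{add}), this proves (\ref{goal}) and completes the proof of the Theorem. \eop

We turn to the Corollary. In case (b) with $N\le M/2$, the matrix $R$ has the law of $\sqrt{N/M}\,H$. Therefore $\cF(\alpha,\lambda)=\alpha\int_{\lambda/\sqrt\alpha}^\infty\rho_T$ for $\alpha\le1/2$. Every irrational $\alpha<1/2$ is then regular, and differentiation gives (\ref{thetaT}). Every $N$ occurs as $\lfloor\alpha M\rfloor$. The difference between $N/M$ and $\alpha$ is harmless, since the mean eigenvalue density is bounded and dilations are continuous in $L^1$.

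To change the frequency grid, use de la Vall\'ee Poussin interpolation. It bounds the $N$-point weight at frequency $2\pi x/M$ by $C\sum_y(1+|x-y|)^{-2}p_i(y)$. This transfers both properties stated after the Theorem to the $N$-point grid.

Lastly, the eigenvalue equation gives $\lambda\sum_x\mu_x(\rd\lambda)=\sum_xw_x\mu_x(\rd\lambda)$. By (\ref{avg}),
$$\alpha\lambda\rho_\alpha(\lambda)\le\max_w\frac{w\,\re^{-w^2/2}}{\sqrt{2\pi}}<\frac14 .$$
At $\alpha=1/2$ this says $\lambda\rho_T(\lambda)<1/2$. For almost every $\lambda\ge0$ we thus have $\int_\lambda^\infty\rho_T\le\theta(\lambda)<\int_\lambda^\infty\rho_T+1/4$. The density $\rho_T$ is even and bounded, so the remaining assertions follow. \eop

The value $1/2$ at the centre of the spectrum agrees with the numerical estimate $0.52$ of \cite{BG}. The Corollary shows that this value is the maximum of an energy-dependent exponent. It also disproves the Hermitian analogue of the localization conjecture of \cite{SV2}. The matrix $H$ itself arises from auto-covariances: for complex Gaussian white noise and fixed $N$, the estimator $C$ of \cite{KS} satisfies $\sqrt{M/N}\,(C-1)\to H$ in law as $M\to\infty$.

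Our proof is restricted to complex data, a flat power spectrum and, at fixed $\alpha$, the periodic estimator. It determines the information dimension, but not the rest of the multifractal spectrum. In case (a) it establishes $D=2\theta(1-\theta)\le1/2$, but we have not excluded that $\theta$ takes the values $0$ or $1$. That question now concerns the eigenvalue density alone, and any further information on the scaling function $\rho_\alpha$ will translate directly into information on the eigenvectors.

\begin{thebibliography}{99}
\bibitem{KS} R. K\"uhn and P. Sollich, {\em Spectra of empirical auto-covariance matrices}, arXiv:1112.4877.
\bibitem{BDJ} W. Bryc, A. Dembo and T. Jiang, Ann. Probab. {\bf 34}, 1 (2006).
\bibitem{BBS} A. Basak, A. Bose and S. Sen, Bernoulli {\bf 20}, 1234 (2014); arXiv:1108.3147.
\bibitem{SV1} A. Sen and B. Vir\'ag, Electron. Commun. Probab. {\bf 16}, 706 (2011).
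\bibitem{SV2} A. Sen and B. Vir\'ag, Ann. Probab. {\bf 41}, 4050 (2013); arXiv:1109.5494.
\bibitem{OK} A. Onatski and V. Kargin, arXiv:2412.17091; A. Onatski, arXiv:2509.04349.
\bibitem{B} E. Bogomolny, {\em Spectral statistics of Toeplitz matrices}, arXiv:2006.01006.
\bibitem{BG} E. Bogomolny and O. Giraud, {\em Statistical properties of structured random matrices}, arXiv:2012.14322.
\bibitem{Lev} L. S. Levitov, Phys. Rev. Lett. {\bf 64}, 547 (1990); arXiv:cond-mat/9908178.
\bibitem{EM} F. Evers and A. D. Mirlin, Rev. Mod. Phys. {\bf 80}, 1355 (2008).
\bibitem{IIKS} A. R. Its, A. G. Izergin, V. E. Korepin and N. A. Slavnov, Int. J. Mod. Phys. B {\bf 4}, 1003 (1990); A. Borodin, Int. Math. Res. Not. {\bf 2000}, 467.
\bibitem{Lloyd} P. Lloyd, J. Phys. C {\bf 2}, 1717 (1969).
\bibitem{AW} M. Aizenman and S. Warzel, Probab. Theory Relat. Fields {\bf 163}, 61 (2015).
\bibitem{SW} B. Simon and T. Wolff, Commun. Pure Appl. Math. {\bf 39}, 75 (1986).
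\bibitem{BT} B. Beckermann and A. Townsend, SIAM J. Matrix Anal. Appl. {\bf 38}, 1227 (2017).
\bibitem{Gar} J. B. Garnett, {\em Bounded Analytic Functions} (Academic Press, New York, 1981).
\bibitem{BS} A. B\"ottcher and B. Silbermann, {\em Analysis of Toeplitz Operators}, 2nd ed. (Springer, Berlin, 2006).
\bibitem{Wid} H. Widom, Adv. Math. {\bf 21}, 1 (1976).
\end{thebibliography}
\end{document}
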